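\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=26mm]{geometry}
\numberwithin{equation}{section}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{remark}{Remark}[section]
\def\mbb{\mathbb}
\def\ex{\mbb{E}}
\def\vp{\varpi}
\def\ep{\varepsilon}
\def\la{\langle}
\def\ra{\rangle}
\def\calf{\mathcal{F}}
\def\cale{\mathcal{E}}
\def\calp{\mathcal{P}}
\def\cals{\mathcal{S}}
\def\calt{\mathcal{T}}
\def\bfg{\mathbf{g}}

\begin{document}
\title{A sharp mark-to-market threshold for market clearing,\\ and the role of a cooperative population beyond it}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how far the existence theory for Fujii's securities market with cooperative and non-cooperative populations can be extended. Let $b$ be the weight of the running mark-to-market term, $\rho$ the price sensitivity of the clients, $\lambda$ the largest eigenvalue of the trading fee and $\gamma$ a lower bound on the risk aversion. We prove that every order flow has a unique clearing price, for every duration, in both the finite-agent and the mean-field market, if $b_t\leq 2\sqrt{\gamma\rho_t}+2\sqrt{\gamma/\lambda_t}$. With two or more securities this pointwise condition is optimal. Any coefficient values that violate it occur, for an arbitrarily short period, in a market with two types of agents and with $b=0$ at all other times, in which no deterministic order flow has a square integrable clearing price. In these markets a cooperative population with convex costs and unconstrained trading restores the equilibrium, but the price has norm of exact order $\delta^{-1/2}$ as its relative size $\delta$ tends to zero. For a constant fee, constant $b$ and $\rho>0$, and two or more securities, we also find the exact critical duration up to which clearing prices exist for all risk aversions bounded below by $\gamma$.
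\end{abstract}

\section{Introduction}
An exchange price has to balance purchases and sales. That such a price exists is not evident when traders value their holdings at the market price, because a higher price then makes a security more attractive to hold as well as more expensive to buy. In this paper we determine how much of this feedback a model market can bear, and what happens when there is more.

Mean field game methods have produced many models in which the price is determined by market clearing. Gomes \& Sa\'ude~\cite{GS} treat a deterministic electricity market, Shrivats et al.~\cite{SFJ} a market of renewable energy certificates, and Sekine~\cite{Sekine} a market with default risk. Fujii \& Takahashi~\cite{FT1,FT2,FT3} describe a securities exchange by forward-backward stochastic differential equations (FBSDEs), which they solve under the monotonicity condition of Peng \& Wu~\cite{PW}. Fujii~\cite{F} adds to the price takers a cooperative population directed by a central planner, and proves that a unique equilibrium exists when its relative size $\delta$ is small.

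In \cite{F}, a price taker with position $x$ receives the mark-to-market benefit $b_t\la x,\vp_t\ra$ at the price $\vp_t$. The coefficient $b_t$ can also be read as a dividend yield \cite[Remark 3.2]{FT2}. Her clients sell to her at the rate $\rho_t\vp_t$, she pays a quadratic fee with matrix $\Lambda_t$, and her risk aversion is at least $\gamma$. The theory rests on the assumption $b_t^2\leq 2\gamma\rho_t$, which is strengthened to $2b_t^2\leq\gamma\rho_t$ for the planner's problem. It is suggested in \cite[Remark 3.5]{F} that the clients' reaction is what keeps the market from bubbles and crashes. The weakest earlier condition that we know for a general duration is \cite[Assumption 4.2]{FT1}, which also covers nonlinear coefficients and reads $\sup b^2<4\gamma\inf\rho$ in this model. These conditions are sufficient, and we know of no earlier example showing that any relation between $b$ and $\rho$ is necessary.

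We show that the right condition involves the fee. With $\lambda_t$ the largest eigenvalue of $\Lambda_t$, it is
\begin{equation}
b_t\leq 2\sqrt{\gamma\rho_t}+2\sqrt{\gamma/\lambda_t}.
\label{threshold}
\end{equation}
Our results are the following.
\begin{itemize}
\item Under \eqref{threshold}, every order flow has a unique clearing price, for random coefficients, any duration and any population size (Theorem~\ref{th-existence}).
\item With two or more securities, no further value of $(b,\rho,\Lambda)$ can be added to the region \eqref{threshold} (Theorem~\ref{th-sharp}). With one security, the right-hand side is optimal up to an absolute factor (Proposition~\ref{prop-one}).
\item If $(b,\rho,\Lambda)$ is constant and $\rho>0$, a variational problem for a plane curve defines a duration $T_*$. Clearing prices always exist for $T<T_*$. With two or more securities they can fail to exist for each $T>T_*$ (Theorem~\ref{th-duration}).
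\item In the markets of Theorem~\ref{th-sharp}, a cooperative population with convex costs and unconstrained trading restores the equilibrium. The price then has norm of exact order $\delta^{-1/2}$ for small $\delta$ (Theorem~\ref{th-planner}). Thus the regime of small $\delta$, which is the regular one in \cite{F}, is singular in these markets.
\end{itemize}
As in \cite{F,FT1}, the conditions do not involve an upper bound on the risk aversion, and optimality is meant among such conditions. The risk aversions in our examples are bounded, but they depend on time and may be large.

The existence proofs use the continuation method of \cite{PW} with an exponential weight. Weights of this kind are familiar from Yong's bridges~\cite{Yong97} and from infinite-horizon FBSDEs~\cite{PS}. The link between solvability of a linear FBSDE and a determinant of its fundamental matrix is due to Yong~\cite{Yong99}. The idea that a counterexample should exist whenever no weight works is borrowed from the S-procedure of control theory~\cite{PT}. What we add is the optimal weight, the matching markets, and a quantitative form of the determinant obstruction, which gives the order $\delta^{-1/2}$.

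Section~\ref{sec-notation} fixes the notations. We prove existence in Section~\ref{sec-below} and construct the counterexamples in Section~\ref{sec-beyond}. Section~\ref{sec-duration} deals with constant coefficients and Section~\ref{sec-planner} with the central planner. Section~\ref{sec-conclusion} lists what remains open.

\section{Notations}
\label{sec-notation}
We use the probability spaces of \cite{F}. They carry a common Brownian motion $W^0$, with augmented filtration $\mbb{F}^0=(\calf^0_t)$, and an independent initial position and Brownian motion for each agent. There are $n$ securities and the duration is $T$. We treat two markets at once.
\begin{itemize}
\item In the {\it finite-agent market} there are $N_1$ cooperative and $N$ non-cooperative agents, and $\delta:=N_1/N$. Processes are progressively measurable for the full filtration $(\calf_t)$. For a family $u=(u^j)_{j=1}^N$ we set $\bar u:=\frac1N\sum_j u^j$ and $(u,u'):=\frac1N\sum_j\ex\la u^j,u'^j\ra$.
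\item In the {\it mean-field market}, written $N=\infty$, the ratio $\delta$ is a parameter and each population has one representative agent. Her filtration $(\calf_t)$ is generated by $W^0$ and her own initial position and Brownian motion. We set $\bar u:=\ex[u|\calf^0_T]$ and $(u,u'):=\ex\la u,u'\ra$.
\end{itemize}
In both cases $u\mapsto\bar u$ is an orthogonal projection. We write $\tilde u:=u-\bar u$ and call $u$ {\it common} if $\tilde u=0$. We put $|u|_2^2:=(u,u)$ and, for a process, $\|u\|^2:=\int_0^T|u_t|_2^2\,dt$. The Hilbert space of $\mbb{R}^n$-valued processes (or families of them) with this norm is $\mbb{H}$. The same notations are used for the cooperative population.

The symbol $\cals^n_+$ denotes the positive definite symmetric $n\times n$ matrices. The constant $C$ may change from line to line and never depends on $N_1$, $N$ or $\delta$. For $x,y\in\mbb{R}^n$ with $\la x,y\ra>0$, we shall often use the matrix
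\[
P(x,y):=\frac{yy^\top}{\la x,y\ra}+I-\frac{xx^\top}{|x|^2}\in\cals^n_+,\qquad\text{which satisfies } P(x,y)x=y .
\]

\section{Price formation below the threshold}
\label{sec-below}
\subsection{Problem description}
A {\it price} is a common process $\vp\in\mbb{H}$. Each non-cooperative agent takes it as given. Omitting her index $j$, she chooses a square integrable trading rate $\alpha$ to minimize
\[
\ex\Bigl[\int_0^T\Bigl(\la\alpha_t,\vp_t\ra+\tfrac12\la\alpha_t,\Lambda_t\alpha_t\ra-b_t\la x_t,\vp_t\ra+\la\tfrac12c_tx_t+h_t,x_t\ra\Bigr)dt+\la\tfrac12 gx_T+h_g,x_T\ra\Bigr]
\]
subject to
\[
dx_t=(\alpha_t+\rho_t\vp_t+l_t)dt+\sigma^0_tdW^0_t+\sigma_tdB_t,\qquad x_0=\eta ,
\]
where $B$ is her own Brownian motion. The risk aversions $(c,g)$ and the {\it inputs} $\mathcal{I}:=(\eta,l,\sigma^0,\sigma,h,h_g)$ are random and may differ among the agents.

\begin{assumption}
\label{A}
There are constants $\gamma,L>0$ with the following properties.\\
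{\rm (i)} The processes $b,\rho$ and $\Lambda$ are $\mbb{F}^0$-progressively measurable, $\Lambda_t$ is symmetric, $0\leq b_t,\rho_t\leq L$ and $L^{-1}I\leq\Lambda_t\leq LI$.\\
{\rm (ii)} The matrices $c_t$ and $g$ are symmetric, $\gamma I\leq c_t\leq LI$ and $L^{-1}I\leq g\leq LI$.\\
{\rm (iii)} $\|\mathcal{I}\|:=|\eta|_2+\|l\|+\|\sigma^0\|+\|\sigma\|+\|h\|+|h_g|_2\leq L$.
\end{assumption}
This covers \cite[Assumption 3.2]{F}, where $\rho$ and $\gamma$ are called $\rho_2$ and $\gamma_2^f$, with the relation between $b$ and $\rho$ deleted. Throughout the paper,
\[
a_t:=\sqrt{\gamma\rho_t},\qquad m_t:=\sqrt{\gamma/\lambda_t},
\]
so that \eqref{threshold} reads $b_t\leq 2(a_t+m_t)$.

For a given price, the terms $\rho\vp$ and $-b\vp$ only shift $l$ and $h$, so each agent faces a standard linear-quadratic problem. As in \cite[Theorem 3.1]{F}, her unique optimal control is $\alpha=-\Lambda^{-1}(y+\vp)$, where $(x,y,M)$ is the unique square integrable solution of
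\begin{equation}
\begin{split}
dx_t&=\bigl(-\Lambda_t^{-1}(y_t+\vp_t)+\rho_t\vp_t+l_t\bigr)dt+\sigma^0_tdW^0_t+\sigma_tdB_t,\qquad x_0=\eta,\\
dy_t&=-(c_tx_t+h_t-b_t\vp_t)dt+dM_t,\qquad y_T=gx_T+h_g,
\end{split}
\label{individual}
\end{equation}
and $M$ is a martingale with $M_0=0$. The solution is linear in $(\vp,\mathcal{I})$, and
\begin{equation}
\|\alpha\|+|M_T|_2\leq C(\|\vp\|+\|\mathcal{I}\|).
\label{individual-bound}
\end{equation}
Indeed, the Hessian of the cost in $\alpha$ is at least $L^{-1}$, and its gradient at $\alpha=0$ is bounded by the right-hand side. This bounds $\alpha$, and then $x$, $y$ and $M$ in turn.

\begin{definition}
An order flow is a common process $v\in\mbb{H}$. A price $\vp$ clears $v$ if the optimal controls satisfy $\bar\alpha+v=0$.
\end{definition}
When the cooperative agents trade at the rates $\beta$, the order flow is $v=\delta\bar\beta$, and this is the equilibrium of \cite[Definition 3.3]{F}. The clearing condition is equivalent to $\vp=-\bar y+\Lambda v$. Put
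\[
A_ty:=\rho_t\bar y+\Lambda_t^{-1}\tilde y .
\]
Then the prices clearing $v$ correspond one-to-one to the square integrable solutions of
\begin{equation}
\begin{split}
dx_t&=\bigl(-A_ty_t+(\rho_t\Lambda_t-I)v_t+l_t\bigr)dt+\sigma^0_tdW^0_t+\sigma_tdB_t,\qquad x_0=\eta,\\
dy_t&=-(c_tx_t+b_t\bar y_t+h_t-b_t\Lambda_tv_t)dt+dM_t,\qquad y_T=gx_T+h_g .
\end{split}
\label{system}
\end{equation}

\subsection{A weighted energy inequality}
In this subsection and the next, we attach to $u\in\mbb{H}$ the processes
\begin{equation}
x_t:=\int_0^tu_sds,\qquad y_t=\ex\Bigl[gx_T+\int_t^T(c_sx_s+b_s\bar y_s)ds\Bigm|\calf_t\Bigr],\qquad \phi:=u+Ay .
\label{homogeneous}
\end{equation}
We write $Ku:=Ay$ and $x^*:=\sup_t|x_t|_2$. Picard iteration and Gronwall's inequality show that $y$ is well defined and that
\begin{equation}
\|y\|\leq Cx^*,\qquad \|u\|\leq\|\phi\|+Cx^* .
\label{y-bound}
\end{equation}
For $s\in(0,1]$, the {\it $s$-scaled market} is obtained by replacing $(b,\rho,\Lambda,c,\gamma)$ with $(sb,s\rho,\Lambda/s,sc,s\gamma)$. This multiplies $a$, $m$ and $b$ by $s$.

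\begin{lemma}
\label{lem-continuation}
Let Assumption~\ref{A} hold. Suppose that for each $s\in(0,1]$ there is a constant $C_s$ such that $x^*\leq C_s\|\phi\|$ for all $u\in\mbb{H}$ in the $s$-scaled market. Then every order flow $v$ has a unique clearing price, and $\|\vp\|\leq C(1+\|v\|)$ with $C$ depending only on $C_1$, $L$ and $T$.
\end{lemma}
\begin{proof}
Let $K_s$ be the operator $K$ of the $s$-scaled market, and $K_0:=0$. By Gronwall's inequality, $s\mapsto K_s$ is continuous on $[0,1]$ in operator norm. Hence $\inf_{\|u\|=1}\|(I+K_s)u\|$ is continuous in $s$. It is positive by the hypothesis and \eqref{y-bound}, so it is bounded away from zero. By Neumann series, invertibility passes from $I+K_0$ to $I+K_1$ in finitely many steps.

Let $(x^0,y^0)$ solve the decoupled system obtained by deleting the term $-Ay$ from \eqref{system}. Then $\|y^0\|\leq C(1+\|v\|)$. The solutions of \eqref{system} are exactly the pairs $(x^0+x,y^0+y)$ with $(x,y)$ as in \eqref{homogeneous} and $(I+K)u=-Ay^0$. The claims follow.
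\end{proof}

\begin{lemma}
\label{lem-energy}
Let Assumption~\ref{A} hold, let $k$ be $\mbb{F}^0$-progressively measurable with $0\leq k\leq b/2$, and put $w_t:=\exp(2\int_0^tk_sds)$. Then
\begin{equation}
\int_0^T\Bigl[\bigl(w\bar y,\rho\bar y+(b-2k)\bar x\bigr)+\gamma(w\bar x,\bar x)
+\bigl(w\tilde y,\Lambda^{-1}\tilde y-2k\tilde x\bigr)+\gamma(w\tilde x,\tilde x)\Bigr]dt\leq C\|\phi\|\,x^* .
\label{energy}
\end{equation}
\end{lemma}
\begin{proof}
Since $\dot x=\phi-Ay$ and $g\geq0$, It\^o's formula gives
\[
0\leq(w_Tx_T,y_T)=\int_0^T\bigl[(wy,\phi-Ay+2kx)-(wx,cx+b\bar y)\bigr]dt .
\]
We use $c\geq\gamma I$ and decompose $x=\bar x+\tilde x$ and $y=\bar y+\tilde y$. The mixed terms vanish because $w,k,b,\rho$ and $\Lambda$ are common. The term containing $\phi$ is bounded by \eqref{y-bound}.
\end{proof}
The weight moves a part of the mark-to-market term from the population mean to the deviations from the mean, where trading among the agents can absorb it. The choice $k=0$ is the monotonicity used in \cite{F,FT1}.

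\subsection{Existence of the equilibrium}
\begin{theorem}
\label{th-existence}
Let Assumption~\ref{A} hold, and let \eqref{threshold} hold $dt\otimes d\mbb{P}$-a.e. Then, for every $n\geq1$, $T>0$ and $N\in\mbb{N}\cup\{\infty\}$, every order flow $v$ has a unique clearing price. It satisfies $\|\vp\|\leq C(1+\|v\|)$.
\end{theorem}
\begin{proof}
Write $b=2\theta(a+m)$ with $\theta_t\in[0,1]$, and take $k:=\theta m$. Set
\[
e:=\sqrt\rho\,\bar y+\theta\sqrt\gamma\,\bar x,\qquad e':=\Lambda^{-1/2}\tilde y-k\Lambda^{1/2}\tilde x .
\]
Since $b-2k=2\theta a$ and $k^2\lambda\leq\gamma$, the integrand in \eqref{energy} is at least $(we,e)+(we',e')$. Hence $\|e\|^2+\|e'\|^2\leq C\|\phi\|x^*$. Moreover,
\[
\dot x=\phi-Ay=\phi-\sqrt\rho\,e-\Lambda^{-1/2}e'+\theta a\bar x-k\tilde x .
\]
Gronwall's inequality gives $(x^*)^2\leq C(\|\phi\|^2+\|\phi\|x^*)$, and so $x^*\leq C\|\phi\|$. Every scaled market also satisfies \eqref{threshold}, so Lemma~\ref{lem-continuation} applies.
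\end{proof}

\begin{remark}
\label{rem-two}
Under Assumption~\ref{A}, no bound on $b$ is needed in two special cases. If $c$ and $g$ are common, then $(\bar x,\bar y)$ and $(\tilde x,\tilde y)$ solve \eqref{homogeneous} separately, and we apply Lemma~\ref{lem-energy} to them with $k=b/2$ and $k=0$ respectively. If $\rho\equiv0$, then $\bar x_t=\int_0^t\bar\phi_sds$, and we take $k=0$. In both cases $\|Ay\|^2\leq C\|\phi\|x^*$, which again gives $x^*\leq C\|\phi\|$. So a counterexample needs both heterogeneous risk aversion and price-sensitive clients.
\end{remark}

\section{Absence of equilibrium beyond the threshold}
\label{sec-beyond}
\subsection{Markets with finitely many types}
\begin{definition}
In a market with $r$ types, the coefficients $(b,\rho,\Lambda)$ are deterministic, and the non-cooperative agents have independent types, uniformly distributed on $\{1,\ldots,r\}$. The common noise $W^0=(W^{0,1},\ldots,W^{0,r})$ has dimension $rn$. An agent of type $i$ has deterministic risk aversions $(c_i(t),g_i)$ and the inputs
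\[
\eta=(i,0,\ldots,0),\qquad\sigma^0dW^0=dW^{0,i},\qquad l=\sigma=h=h_g=0 .
\]
Assumption~\ref{A} is required to hold with the given $\gamma$ and some $L$.
\end{definition}
The type is a function of the initial position. Thus these markets belong to the framework of \cite{F} and satisfy Assumption 3.2 (i)--(iv) there.

Let $p=(p_1,\ldots,p_r)$ be the frequencies of the types. This vector is $\calf_0$-measurable, and it equals $p^\circ:=(1/r,\ldots,1/r)$ when $N=\infty$. For $Y=(Y^1,\ldots,Y^r)\in\mbb{R}^{rn}$, let $\Pi Y$ be the vector whose $r$ components all equal $\sum_ip_iY^i$. Let $\Lambda$ act on each component, and put $\mathbf{c}:={\rm diag}(c_i)$ and $\bfg:={\rm diag}(g_i)$. We consider the ordinary differential equation
\begin{equation}
\dot X=-AY,\qquad\dot Y=-\mathbf{c}X-b\,\Pi Y,\qquad A=\rho\Pi+\Lambda^{-1}(I-\Pi).
\label{ode}
\end{equation}
Define matrices $R(t)$ and $S(t)$, which depend on $p$, by requiring that
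\[
Y_T-\bfg X_T=R(t)X_t+S(t)Y_t
\]
for every solution of \eqref{ode}. The set of {\it conjugate times} is $\calt_p:=\{t\in[0,T]:\det S(t)=0\}$.

The next lemma says that, when there is a conjugate time, an order flow with little randomness can only be cleared by a large price.

\begin{lemma}
\label{lem-lower}
Consider a market with $r$ types. Let $\calp$ be a compact set of frequency vectors with positive entries such that $\calt_p\neq\emptyset$ for all $p\in\calp$. Suppose that $\mbb{P}(p\in\calp)\geq\ep>0$. Then there is $\kappa>0$, depending only on the coefficients, $\calp$ and $\ep$, such that
\begin{equation}
\|v-\ex v\|\,(1+\|\vp\|)\geq\kappa\qquad\text{whenever $\vp$ clears $v$.}
\label{lower}
\end{equation}
In particular, no deterministic order flow has a clearing price.
\end{lemma}
\begin{proof}
We work on the event $\Omega_0:=\{p\in\calp\}\in\calf_0$. Let $X^i$ and $Y^i$ be the averages of the solution $(x,y)$ of \eqref{system} over the agents of type $i$. For $N=\infty$, these are the conditional expectations given $\calf_T^0$ and the type $i$. The drift of $(X,Y)$ is that of \eqref{ode} plus a bounded deterministic matrix times $v_t$. The martingale part of $X$ is $W^0$. We write that of $Y$ as $\int Z\,dW^0+M^\perp$, with $M^\perp$ orthogonal to $W^0$. By \eqref{individual-bound} and Jensen's inequality,
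\begin{equation}
\ex\Bigl[1_{\Omega_0}\int_0^T|Z_t|^2dt\Bigr]\leq C(1+\|\vp\|)^2 .
\label{Z-bound}
\end{equation}
The quantity $RX+SY$ is constant along the solutions of \eqref{ode}. Therefore
\begin{equation}
d(RX+SY)=G_tv_t\,dt+(R+SZ)\,dW^0_t+S\,dM^\perp_t
\label{ito-RS}
\end{equation}
with a bounded $\calf_0$-measurable $G$. Also $RX+SY$ vanishes at $T$. So the terminal value of the martingale part of \eqref{ito-RS} equals $-\int_0^TG_t(v_t-\ex v_t)dt$ plus an $\calf_0$-measurable vector, to which it is orthogonal. It follows that
\begin{equation}
\ex\Bigl[1_{\Omega_0}\int_0^T|R(t)+S(t)Z_t|^2dt\Bigr]\leq C\|v-\ex v\|^2 .
\label{mismatch}
\end{equation}

For each of the finitely many values of $p$ on $\Omega_0$, choose $t_p\in\calt_p$ and a unit vector $q$ with $q^\top S(t_p)=0$. We have $[R,S]=[-\bfg,I]\Phi$, where the propagator $\Phi$ of \eqref{ode} has a uniformly bounded inverse. Thus $|q^\top R(t_p)|\geq2\kappa_0$ with some $\kappa_0>0$ independent of $p$. Since $R$ and $S$ are Lipschitz in $t$, uniformly in $p$, there is $\ell_0\in(0,T]$ such that
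\[
|R(t)+S(t)Z_t|\geq\kappa_0-C|t-t_p|\,|Z_t|\qquad\text{for }|t-t_p|\leq\ell_0 .
\]
We take $L^2$-norms over $\Omega_0$ and a subinterval of $[0,T]$ of length $\ell\leq\ell_0$ containing $t_p$. By \eqref{Z-bound} and \eqref{mismatch},
\[
\kappa_0\sqrt{\ep\ell}\leq C\|v-\ex v\|+C\ell\,(1+\|\vp\|).
\]
The choice $\sqrt\ell=\kappa_1/(1+\|\vp\|)$, with a small constant $\kappa_1$, gives \eqref{lower}.
\end{proof}

It remains to produce a conjugate time. The next lemma reduces this task to changing the signs of all the products $\la X^i,Y^i\ra$ from negative to positive.

\begin{lemma}
\label{lem-ends}
{\rm (i)} If a solution of \eqref{ode} has $X_0=0$ and $\la X^i_T,Y^i_T\ra>0$ for all $i$, then $0\in\calt_p$ for the choice $g_i:=P(X_T^i,Y_T^i)$.\\
{\rm (ii)} Let $t_1>0$, and let $(X,Y)$ be a point with $\la X^i,Y^i\ra<0$ for all $i$. Put $P_i:=P(X^i,-Y^i)$, and choose on $[0,t_1)$
\begin{equation}
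b=0,\qquad\rho=\varrho,\qquad\Lambda=\varrho^{-1}I,\qquad c_i=\varrho P_i^2 .
\label{first-period}
\end{equation}
Then $c_i\geq\gamma I$ for large $\varrho$, and \eqref{ode} has a solution with $X_0=0$ whose value at $t_1$ tends to $(X,Y)$ as $\varrho\to\infty$.
\end{lemma}
\begin{proof}
In (i), we have $Y_0\neq0$ and $S(0)Y_0=0$. In (ii), $A=\varrho I$ and the types decouple. Take $X^i_t=\sinh(\varrho P_it)\sinh(\varrho P_it_1)^{-1}X^i$ and $Y^i_t=-\dot X^i_t/\varrho$. Then $Y^i_{t_1}=-P_i\coth(\varrho P_it_1)X^i$, which tends to $Y^i$.
\end{proof}

\subsection{Optimality of the threshold}
Let $n\geq2$ and let $\Lambda$ be constant. We fix orthonormal vectors $e_1,e_2$ with $\Lambda e_2=\lambda e_2$. For two types, labelled $\pm$, and $p=p^\circ$, we look for solutions of the form
\begin{equation}
X^\pm=x_1e_1\pm x_2e_2,\qquad Y^\pm=y_1e_1\pm y_2e_2,\qquad c_\pm X^\pm=f_1e_1\pm f_2e_2
\label{ansatz}
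\end{equation}
with scalar functions $x_i,y_i,f_i$. Equation \eqref{ode} becomes
\begin{equation}
\dot x_1=-\rho y_1,\qquad\dot y_1=-f_1-by_1,\qquad\dot x_2=-y_2/\lambda,\qquad\dot y_2=-f_2 .
\label{reduced}
\end{equation}
Both products $\la X^\pm,Y^\pm\ra$ are equal to $Q:=x_1y_1+x_2y_2$.

\begin{theorem}
\label{th-sharp}
Let $n\geq2$ and $\gamma,T>0$. Let $b,\rho\geq0$ and $\Lambda\in\cals^n_+$ satisfy
\[
b>2\sqrt{\gamma\rho}+2\sqrt{\gamma/\lambda}.
\]
For every sufficiently small $\tau>0$, there is a market with two types that has the following properties.\\
{\rm (i)} On $[T-\tau,T]$ the coefficients are the given $(b,\rho,\Lambda)$. On $[0,T-\tau)$ they are constant, with $b_t=0<\rho_t$.\\
{\rm (ii)} If $N$ is even, sufficiently large or infinite, then no deterministic order flow has a clearing price. In particular, $v=0$ has none.\\
{\rm (iii)} For all $p$ in a compact neighborhood $\calp$ of $p^\circ$, the sets $\calt_p$ are nonempty, have the same finite cardinality, and
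\[
|S(0)^{-1}|\leq C,\qquad |S(t)^{-1}|\leq C/{\rm dist}(t,\calt_p)\quad\text{for } t\in[0,T]\setminus\calt_p .
\]
\end{theorem}
\begin{proof}
Put $t_1:=T-\tau$. In the first three steps, $p=p^\circ$.

\smallskip\noindent
{\bf First step: a conjugate time.} On $[t_1,T]$ take $c_\pm=\gamma I$, so that $f_i=\gamma x_i$. By \eqref{reduced},
\[
\dot Q=-\rho y_1^2-y_2^2/\lambda-\gamma(x_1^2+x_2^2)-bx_1y_1 .
\]
Choose $\rho'>\rho$ with $b>2\sqrt{\gamma\rho'}+2m$. At the time $T-\tau/2$ we prescribe
\[
x_1=(\rho'/\gamma)^{1/4},\qquad y_1=-1/x_1,\qquad x_2=(\gamma\lambda)^{-1/4},\qquad y_2=1/x_2 .
\]
There $Q=0$ and $\dot Q\geq b-2\sqrt{\gamma\rho'}-2m>0$. Hence $Q(t_1)<0<Q(T)$ for small $\tau$. We apply Lemma~\ref{lem-ends} (ii) to the value of this solution at $t_1$. For large $\varrho$, continuous dependence on initial values gives a solution on $[0,T]$ with $X_0=0$ and $\la X_T^\pm,Y_T^\pm\ra>0$. Lemma~\ref{lem-ends} (i) then provides $\bfg$ with $\det S(0)=0$. From now on only $\bfg$ will be modified, so (i) holds.

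\smallskip\noindent
{\bf Second step: two invertibility facts.} On $[t_1,T]$, the matrices $A$ and $\Pi$ are symmetric and commute. In a common orthonormal eigenbasis, \eqref{ode} splits into scalar systems
\[
\dot x=-\mu y,\qquad\dot y=-\gamma x-\mu'y,\qquad\mu,\mu'\geq0 .
\]
In the variables $(x,-y)$ their off-diagonal coefficients are nonnegative. So the blocks $\Phi_{11},\Phi_{12},\Phi_{22}$ of the propagator over any subinterval are commuting symmetric matrices, with $\Phi_{11},\Phi_{22}>0$ and $\Phi_{12}\leq0$. A product of two positive semidefinite matrices has nonnegative eigenvalues. Hence, for every positive definite $\bfg$,
\begin{equation}
\det S(t)=\det(I-\bfg\Phi_{12}\Phi_{22}^{-1})\det\Phi_{22}>0,\qquad t\in[t_1,T].
\label{late}
\end{equation}

For $t<t_1$, let $\mathsf{X}(t)$ and $\mathsf{Y}(t)$ be the matrices that send $Y_t$ to $X_T$ and $Y_T$ when $X_t=0$. They are real analytic in $t$, and $S=\mathsf{Y}-\bfg\mathsf{X}$. By \eqref{first-period}, the map $Y_t\mapsto X_{t_1}$ is invertible, and $Y_{t_1}=-\mathbf{P}X_{t_1}$ with the positive definite matrix $\mathbf{P}:={\rm diag}\bigl(P_\pm\coth(\varrho P_\pm(t_1-t))\bigr)$. Thus
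\[
X_T=\Phi_{11}(I-\Phi_{11}^{-1}\Phi_{12}\mathbf{P})X_{t_1},
\]
and $\mathsf{X}(t)$ is invertible for $t\in[0,t_1)$. We put $\mathsf{M}:=\mathsf{Y}\mathsf{X}^{-1}$.

\smallskip\noindent
{\bf Third step: simple zeros.} Replace $\bfg$ by $\bfg+D$ with a small diagonal matrix $D$. Then
\[
\det S(0)=\det(\mathsf{M}(0)-\bfg-D)\det\mathsf{X}(0)
\]
is a nonconstant polynomial in the entries of $D$ that vanishes at $D=0$. It is affine in each entry, and hence harmonic. By the minimum principle, it is negative on an open set that has $0$ in its closure. The discriminant of the characteristic polynomial of $\mathsf{M}(0)-\bfg-D$ is a nonzero polynomial in $D$, as Gershgorin's theorem shows for widely separated entries. So we can fix a small $D$ for which $\det S(0)<0$ and this discriminant is not zero.

For $t\in[0,t_1)$ and $s\in\mbb{R}$, let $F(t,s):=\det(\mathsf{M}(t)-\bfg-D-sI)$. Its discriminant with respect to $s$ is analytic in $t$ and nonzero at $t=0$, so it vanishes for at most countably many $t$. Thus, apart from countably many $s$, we have $\partial_sF\neq0$ at every zero of $F(\cdot,s)$. The set $\{F=0,\ \partial_sF\neq0\}$ is a countable union of graphs of smooth functions $s(t)$, with $\dot s=-\partial_tF/\partial_sF$. By Sard's theorem, all zeros of $F(\cdot,s)$ are therefore simple for almost every $s$.

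We take such an $s$, small enough to keep $\det S(0)<0$, and use the positive definite matrix $\bfg+D+sI$ as the terminal risk aversion. In view of \eqref{late}, the function $\det S$ now has a finite, positive number of zeros. They are simple and lie in $(0,t_1)$.

\smallskip\noindent
{\bf Fourth step: conclusion.} The function $\det S$ is continuous in $(t,p)$, and smooth for $t\leq t_1$. By the implicit function theorem, its simple zeros persist for $p$ near $p^\circ$, no others appear, and $|\det S(t)|\geq C^{-1}{\rm dist}(t,\calt_p)$. Cramer's rule gives (iii). If $N$ is even or infinite, then $\mbb{P}(p=p^\circ)>0$. For finite $N$, Chebyshev's inequality gives
\begin{equation}
\mbb{P}(p\notin\calp)\leq C/N .
\label{chebyshev}
\end{equation}
So (ii) follows from Lemma~\ref{lem-lower}.
\end{proof}

\begin{remark}
Fix $\gamma$ and $n\geq2$. Let $\mathcal{R}$ be a set of triples $(b,\rho,\Lambda)$ that contains those with $b=0<\rho$, as the regions used in \cite{F,FT1} do. By Theorems~\ref{th-existence} and \ref{th-sharp}, the requirement $(b_t,\rho_t,\Lambda_t)\in\mathcal{R}$ guarantees a clearing price under Assumption~\ref{A} if and only if $\mathcal{R}$ lies in the region \eqref{threshold}.
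\end{remark}

\begin{remark}
The failure does not require finely tuned parameters. We have $\det S(0)<0<\det S(T)$ for $p=p^\circ$, and this is an open condition. Hence {\rm (ii)} holds in every market with two types whose coefficients are uniformly close to those constructed above.
\end{remark}

\subsection{A single security}
The last proof placed the mean position and the deviations from it in orthogonal directions. For $n=1$ we use a third type instead, and lose a constant factor.

\begin{proposition}
\label{prop-one}
There is an absolute constant $K_0$ with the following property. Let $n=1$, and let $\gamma,\Lambda>0$ and $b,\rho\geq0$ satisfy $b\geq K_0(a+m)$. If $T>K_0/b$, there is a market with three types in which no deterministic order flow has a clearing price for $N\in3\mbb{N}\cup\{\infty\}$. At each time, its coefficients either equal $(b,\rho,\Lambda)$ or satisfy $b_t=0<\rho_t$.
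\end{proposition}
\begin{proof}
Take $p=p^\circ$ and put $U:=(a+m)Y/\gamma$. We use four linear maps of $(X,U)\in\mbb{R}^3\times\mbb{R}^3$, each of which changes one component. Here $s>0$, and $D$ is diagonal and nonnegative:
\[
\begin{array}{ll}
{\rm (M1)}\quad U\mapsto U-DX,\qquad\qquad&{\rm (M2)}\quad X\mapsto X-s\Pi U,\\[2pt]
{\rm (M3)}\quad X\mapsto X-s(I-\Pi)U,\qquad&{\rm (M4)}\quad U\mapsto U-\Pi U .
\end{array}
\]
Consider the following sequence.
\[
\begin{array}{l|c|c}
 & X & U\\ \hline
\text{start} & (1,1,25) & (-5,-12,-1)\\
{\rm (M4)} & (1,1,25) & (1,-6,5)\\
{\rm (M3)},\ s=2 & (-1,13,15) & (1,-6,5)\\
{\rm (M1)},\ D={\rm diag}(1,0,0) & (-1,13,15) & (2,-6,5)\\
{\rm (M2)},\ s=42 & (-15,-1,1) & (2,-6,5)\\
{\rm (M1)},\ D={\rm diag}(0,8,0) & (-15,-1,1) & (2,2,5)\\
{\rm (M4)} & (-15,-1,1) & (-1,-1,2)
\end{array}
\]
All products $X^iU^i$ are negative in the first row and positive in the last. The final products stay positive if the starting point and the six maps are changed by at most some absolute constant $\ep_0$.

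The maps (M1)--(M3) are limits, as $\ep\to0$, of propagators of \eqref{ode} over a period of length $\ep$ with $b_t=0$. To see this, start from $(c_i,\rho_t,\Lambda_t^{-1})=(\gamma,1,1)$ and add a suitable multiple of $1/\ep$ to $c_i$, $\rho_t$ or $\Lambda_t^{-1}$, respectively.

For (M4), use the given $(b,\rho,\Lambda)$ and $c_i=\gamma$ over a period of length $\ell/b$. In the time variable $bt$, equation \eqref{ode} reads
\[
X'=-\frac{\gamma A}{b(a+m)}U,\qquad U'=-\frac{a+m}{b}X-\Pi U .
\]
Since $\gamma|A|=\max(a^2,m^2)$, both fractions have norm at most $1/K_0$. We first fix a large absolute $\ell$, and then a large absolute $K_0\geq2\ell$, so that the propagator is within $\ep_0$ of (M4).

For small $\ep$, the six periods have total length less than $T$. In the time left before them, Lemma~\ref{lem-ends} (ii) leads from $X_0=0$ to within $\ep_0$ of the starting point. Lemmas~\ref{lem-ends} (i) and \ref{lem-lower}, with $\calp=\{p^\circ\}$, finish the proof.
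\end{proof}

\section{The critical duration for constant coefficients}
\label{sec-duration}
In the previous examples $(b,\rho,\Lambda)$ changes with time. We now assume that $b\geq0$, $\rho>0$ and $\Lambda$ are constant. The risk aversions may still be random and time dependent.

For $z=(\xi,\zeta)\in\mbb{R}^2$ put
\[
V(z):=a^2\xi^2+m^2\zeta^2+\frac{b^2}{4}\frac{\xi^4}{\xi^2+\zeta^2},\qquad V(0):=0 .
\]
This function is homogeneous of degree two and smooth away from the origin, so its gradient is Lipschitz. On $H_T:=\{z\in H^1([0,T];\mbb{R}^2):z_0=0\}$ we define
\[
\cale_T(z):=\int_0^T\bigl(|\dot z_t|^2+V(z_t)\bigr)dt-\frac b2\,\xi_T^2,\qquad T_*:=\sup\{T>0:\cale_T\geq0\text{ on }H_T\}\in(0,\infty].
\]
For $T<T'$, letting a curve first wait at the origin embeds $H_T$ into $H_{T'}$ without changing $\cale$. Hence $\cale_T\geq0$ for $T<T_*$, and $\cale_T$ takes negative values for $T>T_*$.

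\begin{theorem}
\label{th-duration}
Let $\gamma>0$, and let $b\geq0$, $\rho>0$ and $\Lambda\in\cals^n_+$ be constant.\\
{\rm (i)} If $T<T_*$ and Assumption~\ref{A} holds, then for every $n\geq1$ and $N\in\mbb{N}\cup\{\infty\}$, every order flow $v$ has a unique clearing price. It satisfies $\|\vp\|\leq C(1+\|v\|)$.\\
{\rm (ii)} If $T>T_*$ and $n\geq2$, there is a market with two types and these coefficients in which, for even or infinite $N$, no deterministic order flow has a clearing price.
\end{theorem}
\begin{proof}
{\bf First step: coercivity.} Let $T<T'<T_*$. Since $H^1$ embeds compactly in the continuous functions, $\cale_T$ attains its minimum $\ep_1\geq0$ on $\{z\in H_T:\sup_t|z_t|=1\}$. Suppose that $\ep_1=0$. Then a minimizer, embedded in $H_{T'}$, is a global minimizer of $\cale_{T'}$. It solves $\ddot z=\frac12\nabla V(z)$ and vanishes on an interval. So it vanishes identically, which is a contradiction. Hence
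\begin{equation}
\cale_T(z)\geq\ep_1\sup_t|z_t|^2\quad\text{on }H_T,\qquad\ep_1>0 .
\label{coercive}
\end{equation}

\smallskip\noindent
{\bf Second step: proof of (i).} Let $(u,x,y,\phi)$ be as in \eqref{homogeneous}. The deterministic functions $\xi^0:=\rho^{-1/2}|\bar x|_2$ and $\zeta^0:=|\Lambda^{1/2}\tilde x|_2$ belong to $H^1$, and almost everywhere
\[
\xi^0\dot\xi^0=\rho^{-1}(\bar x,\bar u),\quad(\dot\xi^0)^2\leq\rho^{-1}|\bar u|_2^2,\quad\zeta^0\dot\zeta^0=(\tilde x,\Lambda\tilde u),\quad(\dot\zeta^0)^2\leq(\tilde u,\Lambda\tilde u).
\]
We apply Lemma~\ref{lem-energy} with a deterministic weight that depends on the solution:
\[
k:=\frac b2\,\frac{(\xi^0)^2}{(\xi^0)^2+(\zeta^0)^2},\qquad\text{with }0/0:=0 .
\]
Substitute $\bar y=(\bar\phi-\bar u)/\rho$ and $\tilde y=\Lambda(\tilde\phi-\tilde u)$ in \eqref{energy}, and estimate the terms containing $\phi$ by \eqref{y-bound}. Since $\gamma|\bar x|_2^2=a^2(\xi^0)^2$ and $\gamma|\tilde x|_2^2\geq m^2(\zeta^0)^2$, we obtain
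\[
\int_0^Tw\Bigl[\dot\xi^0\bigl(\dot\xi^0-(b-2k)\xi^0\bigr)+a^2(\xi^0)^2+\dot\zeta^0\bigl(\dot\zeta^0+2k\zeta^0\bigr)+m^2(\zeta^0)^2\Bigr]dt\leq C\|\phi\|(\|\phi\|+x^*).
\]
In terms of $z=(\xi,\zeta):=\sqrt w\,(\xi^0,\zeta^0)$, the integrand is
\[
|\dot z|^2-b\xi\dot\xi+a^2\xi^2+m^2\zeta^2+bk\xi^2-k^2|z|^2=|\dot z|^2+V(z)-b\xi\dot\xi .
\]
So the integral equals $\cale_T(z)$. Since $w\geq1$, \eqref{coercive} yields $x^*\leq C\|\phi\|$. By a change of time, the critical duration of the $s$-scaled market is $T_*/s>T$. Thus the same argument applies to it, and Lemma~\ref{lem-continuation} gives (i).

\smallskip\noindent
{\bf Third step: an extremal curve.} Let $T_*<T'<T$, and put $\nu(z):=\rho\xi^2+\zeta^2/\lambda$. We minimize $\cale_{T'}$ under the constraint $\mathcal{N}(z):=\int_0^{T'}\nu(z_t)dt+\nu(z_{T'})=1$. The constraint bounds $\xi_{T'}$, so minimizing sequences are bounded in $H^1$ and the minimum is attained. It is negative, say $-\ep$. By homogeneity, a minimizer $z$ is a global minimizer of $\cale_{T'}+\ep\mathcal{N}$. We translate $z$ to the interval $[T-T',T]$. With $\gamma':=\gamma+\ep$ and $k:=b\xi^2/(2|z|^2)$, the Euler--Lagrange equations are
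\begin{equation}
\begin{aligned}
\ddot\xi&=(\gamma'\rho+bk-k^2)\xi,&\qquad\dot\xi_T&=(b/2-\ep\rho)\xi_T,\\
\ddot\zeta&=(\gamma'/\lambda-k^2)\zeta,&\dot\zeta_T&=-\ep\zeta_T/\lambda .
\end{aligned}
\label{EL}
\end{equation}
By uniqueness for this Lipschitz equation, $z$ and $\dot z$ never vanish together. In particular $z_T\neq0$. Let $t_0\in[T-T',T)$ be the last zero of $z$, so that $t_0>0$ and $\dot z_{t_0}\neq0$.

On $(t_0,T]$ the function $k$ is smooth and bounded. Put $\psi_t:=\exp(-\int_{t_0}^tk_sds)$ and
\[
x_1:=\sqrt\rho\,\psi\xi,\qquad x_2:=\psi\zeta/\sqrt\lambda ,
\]
and define $y_1,y_2,f_1,f_2$ by \eqref{reduced}. Then $x_1^2+x_2^2=\psi^2\nu(z)>0$. Direct differentiation gives
\[
\psi^{-2}(x_1f_1+x_2f_2)=\la z,\ddot z\ra+k^2|z|^2-bk\xi^2+\frac{d}{dt}\Bigl(\frac b2\xi^2-k|z|^2\Bigr)=\gamma'\nu(z),
\]
where we used \eqref{EL} and the definition of $k$. Define $X^\pm$ and $Y^\pm$ by \eqref{ansatz}, and put $F^\pm:=f_1e_1\pm f_2e_2$. We have shown that $\la X^\pm,F^\pm-\gamma X^\pm\ra=\ep|X^\pm|^2>0$. So $(X,Y)$ solves \eqref{ode} on $(t_0,T]$ with the continuous risk aversions
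\begin{equation}
c_\pm:=\gamma I+P(X^\pm,F^\pm-\gamma X^\pm).
\label{c-extremal}
\end{equation}
Moreover, $Q=-\psi^2(\la z,\dot z\ra-k|z|^2)$. The boundary conditions in \eqref{EL} and $\dot z_{t_0}\neq0$ give
\begin{equation}
Q(T)=\ep\psi_T^2\,\nu(z_T)>0,\qquad\frac{Q}{x_1^2+x_2^2}\to-\infty\quad\text{as }t\downarrow t_0 .
\label{Q-limits}
\end{equation}

\smallskip\noindent
{\bf Fourth step: proof of (ii).} The matrices \eqref{c-extremal} may be unbounded near $t_0$, so we use them only on $[t_1,T]$ for some $t_1>t_0$. On $[0,t_1]$, consider first $c_\pm=\gamma I$. A nontrivial solution of $\ddot x_1+b\dot x_1=a^2x_1$ or of $\ddot x_2=m^2x_2$ that vanishes at $0$ has no other zero. Hence there is a unique solution $(\widehat X,\widehat Y)$ of the form \eqref{ansatz} with $\widehat X_0=0$ and $\widehat X_{t_1}=X_{t_1}$. Because $t_0>0$, the ratio $|\widehat Y_{t_1}|/|X_{t_1}|$ stays bounded as $t_1\downarrow t_0$. By \eqref{Q-limits}, we can fix $t_1$ such that $\la X^\pm_{t_1},\widehat Y^\pm_{t_1}-Y^\pm_{t_1}\ra>0$.

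Now add $\ell^{-1}P(X^\pm_{t_1},\widehat Y^\pm_{t_1}-Y^\pm_{t_1})$ to $c_\pm$ on $[t_1-\ell,t_1)$, and consider the solution of \eqref{ode} that starts from $(0,\widehat Y_0)$. As $\ell\to0$, its value at $t_1$ tends to $(X_{t_1},Y_{t_1})$, and hence its value at $T$ tends to $(X_T,Y_T)$. Since $Q(T)>0$, Lemma~\ref{lem-ends} (i) applies for small $\ell$. Lemma~\ref{lem-lower} with $\calp=\{p^\circ\}$ completes the proof.
\end{proof}

The next result locates the parameters for which $T_*$ is finite.

\begin{proposition}
\label{prop-bounds}
{\rm (i)} If $b\leq2(a+m)$, then $T_*=\infty$.\\
{\rm (ii)} If $b\geq4\sqrt{a^2+m^2}$, then $T_*<\infty$.\\
{\rm (iii)} If $b>2m$, then $T_*$ stays bounded as $\rho\downarrow0$. If $b>2a$, then $T_*$ stays bounded as $\lambda\to\infty$. The other parameters are kept fixed in each limit.
\end{proposition}
\begin{proof}
We can write
\[
\cale_T(z)=\int_0^T\Bigl[\Bigl(\dot\xi-\frac b2\xi\Bigr)^2+\dot\zeta^2+a^2\xi^2+m^2\zeta^2-\frac{b^2}4\frac{\xi^2\zeta^2}{\xi^2+\zeta^2}\Bigr]dt .
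\]
Then (i) follows from the inequality $(a^2\xi^2+m^2\zeta^2)(\zeta^2+\xi^2)\geq(a+m)^2\xi^2\zeta^2$.

For the other claims we reverse time. By truncation, it suffices to find $z\in H^1([0,\infty);\mbb{R}^2)$ with
\[
\cale(z):=\int_0^\infty\bigl(|\dot z|^2+V(z)\bigr)ds-\frac b2\xi_0^2<0 .
\]
For (ii), we may assume $b=2$ by scaling, so that $a^2+m^2\leq1/4$. With $\xi=e^{-4s/5}$ and $\zeta=e^{-2s/5}/\sqrt2$ we get
\[
\cale(z)=\tfrac12+\tfrac58(a^2+m^2)+\tfrac5{16}\log3-1<0,
\]
because $\log3<11/10$.

For (iii), it is enough to treat the limiting functionals with $a=0$ and $m=0$, since a fixed truncated curve keeps a negative value for nearby parameters. If $a=0$, take $\xi=e^{-bs/2}$ and $\zeta=\ep\chi$, with $\chi$ smooth and compactly supported. Then
\[
\cale(z)=\ep^2\int_0^\infty\bigl(\dot\chi^2+(m^2-b^2/4)\chi^2\bigr)ds+O(\ep^4),
\]
which is negative for slowly varying $\chi$ and small $\ep$. If $m=0$, take $\xi=e^{-as}$ and $\zeta=\ell e^{-s/\ell^3}$. By dominated convergence, $\cale(z)\to a-b/2<0$ as $\ell\to\infty$.
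\end{proof}

\begin{remark}
Let $n\geq2$ and $b>2\sqrt{\gamma/\lambda}$. For $\rho=0$, clearing prices exist for every duration by Remark~\ref{rem-two}. For every small $\rho>0$ they can fail to exist, at a duration that does not depend on $\rho$. So a weak reaction of the clients can be worse than no reaction.
\end{remark}

\section{Problem for the cooperative agents}
\label{sec-planner}
\subsection{Problem description}
Let $\delta>0$. We let the trading rates $\beta$ of the cooperative agents be unconstrained, which is the case $A_1=\mbb{R}^n$ of \cite{F}. We denote their average cost at the price $\vp$ by $J(\beta,\vp)$, and use only the following properties.

\begin{assumption}
\label{A-C}
The functional $J$ is continuous and strictly convex in $(\beta,\vp)$. With a constant $L$ independent of $N_1$, $N$ and $\delta$,
\[
L^{-1}(\|\beta\|^2+\|\vp\|^2)-L\leq J(\beta,\vp)\leq L(1+\|\beta\|^2+\|\vp\|^2).
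\]
\end{assumption}
The costs in \cite[Assumption 3.3]{F} have these properties. There the positions are affine in $(\beta,\vp)$, and the cost functions are jointly convex with quadratic growth. They are also uniformly convex in the position, and the running cost is uniformly convex in $(\beta,\vp)$.

Since some order flows cannot be cleared, we state the planner's problem as
\begin{equation}
\min\bigl\{J(\beta,\vp):\ \vp\text{ clears }\delta\bar\beta\bigr\}.
\label{planner}
\end{equation}
When every order flow has exactly one clearing price, this is the problem studied in \cite{F}. The feasible set is closed and affine by \eqref{individual-bound}. It is not empty, because at any price the cooperative agents can take the other side of the market by choosing $\beta=-\bar\alpha/\delta$. Hence \eqref{planner} has a unique solution $(\widehat\beta,\widehat\vp)$. The question is how large it is.

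\subsection{The size of the equilibrium price}
\begin{theorem}
\label{th-planner}
Let Assumption~\ref{A-C} hold.\\
{\rm (i)} Under the hypotheses of Theorem~\ref{th-existence} or of Theorem~\ref{th-duration} {\rm (i)}, $\|\widehat\beta\|+\|\widehat\vp\|\leq C$ for all population sizes and all $\delta>0$.\\
{\rm (ii)} In each market of Theorem~\ref{th-sharp}, there are $C,\delta_0>0$ such that, whenever $0<\delta\leq\delta_0$, each of the quantities
\[
\|\widehat\vp\|^2,\qquad\|\widehat\beta\|^2,\qquad J(\widehat\beta,\widehat\vp)
\]
lies between $C^{-1}\delta^{-1}$ and $C\delta^{-1}$. This holds in the mean-field market and in every finite-agent market with $1\leq N_1\leq\delta_0N$.
\end{theorem}
\begin{proof}
For (i), compare with $\beta=0$ and its clearing price. We prove (ii).

\smallskip\noindent
{\bf First step: upper bounds.} We let the planner absorb only the shocks that arrive near a conjugate time. Let $\calp$ be as in Theorem~\ref{th-sharp} (iii), let $\delta\leq1$, and put
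\[
\Omega_0:=\{p\in\calp\},\qquad\chi_t:=1_{\Omega_0}1_{\{{\rm dist}(t,\calt_p)\geq\delta\}} .
\]
We split the inputs as $\mathcal{I}=\mathcal{I}'+\mathcal{I}''$, where $\mathcal{I}'$ consists of the initial positions $1_{\Omega_0}\eta$ and the volatilities $\chi\sigma^0$. For finite $N$ we have $1/N\leq\delta$, and for $N=\infty$ the event $\Omega_0$ is certain. By \eqref{chebyshev} and the bound on the cardinality of $\calt_p$,
\[
\|\mathcal{I}''\|^2\leq C\bigl(\mbb{P}(\Omega_0^c)+\delta\bigr)\leq C\delta .
\]

On $\Omega_0$, let $(X,Y)$ solve the forward linear equation with the drift of \eqref{ode}, the noise term
\[
\chi_t\bigl(dW^0_t,\ -S(t)^{-1}R(t)\,dW^0_t\bigr),
\]
and the initial value $(X_0,-S(0)^{-1}R(0)X_0)$, where $X_0$ lists the initial positions of the types. Outside $\Omega_0$, put $X=Y=0$. As in \eqref{ito-RS}, the process $RX+SY$ is constant. It is therefore zero, and $Y_T=\bfg X_T$. Define $\vp:=-\sum_ip_iY^i$. By Theorem~\ref{th-sharp} (iii),
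\[
\|\vp\|^2\leq C+C\,\ex\int_0^T\chi_t|S(t)^{-1}|^2dt\leq C/\delta .
\]
Giving $(X^i,Y^i)$ to every agent of type $i$ solves \eqref{individual} for the data $(\vp,\mathcal{I}')$, and the corresponding controls have mean zero. By linearity, the mean control $\bar\alpha$ for the true data $(\vp,\mathcal{I})$ equals the one for $(0,\mathcal{I}'')$. Thus $\|\bar\alpha\|^2\leq C\delta$ by \eqref{individual-bound}. With $\beta:=-\bar\alpha/\delta$, the pair $(\beta,\vp)$ is feasible and $\|\beta\|^2\leq C/\delta$. Assumption~\ref{A-C} now gives all three upper bounds.

\smallskip\noindent
{\bf Second step: lower bounds.} If $\delta_0$ is small, then $\mbb{P}(\Omega_0)\geq1/2$. So Lemma~\ref{lem-lower} holds with a constant $\kappa$ that does not depend on the population sizes. The optimal order flow satisfies $\|v-\ex v\|\leq\|v\|\leq\delta\|\widehat\beta\|$, and hence
\[
\|\widehat\beta\|\,(1+\|\widehat\vp\|)\geq\kappa/\delta .
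\]
By the first step, both factors are at most $C\delta^{-1/2}$. Therefore both are at least $C^{-1}\delta^{-1/2}$. After decreasing $\delta_0$, this gives the lower bounds for $\|\widehat\beta\|$ and $\|\widehat\vp\|$. The one for $J$ follows from Assumption~\ref{A-C}.
\end{proof}

\section{Conclusion and discussion}
\label{sec-conclusion}
For two or more securities, \eqref{threshold} is the weakest pointwise condition that extends the one in \cite{F} and still guarantees a clearing price. It shows that two mechanisms offset the mark-to-market feedback: the reaction of the clients, and cheap trading among the agents themselves. Beyond the threshold, heterogeneous price takers may be unable to clear the market on their own. In our examples a cooperative population can do it for them, with a price that diverges like $\delta^{-1/2}$ as this population becomes small.

Several questions remain. For a single security we have found the pointwise threshold only up to an absolute factor. Theorem~\ref{th-duration} does not decide the case $T=T_*$. We have not determined how the threshold improves when an upper bound on the risk aversion is prescribed. Finally, the upper bound in Theorem~\ref{th-planner} (ii) uses unconstrained trading. The inequality \eqref{lower} holds under any constraint, but we do not know which constraints leave the planner's problem feasible.

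\end{document}
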